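\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lrob}{\mathcal{L}_{robust}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\name}{\textsc{Barack}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Partially Supervised Group Robustness From One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When most training points lack group labels, one can predict the missing labels and then minimize the worst loss over the predicted groups. Sohoni et al.\ (2022) showed that this procedure, \name, has excess worst-group risk $\tilde O(r/q+1/\sqrt{qn})$. Here $r$ bounds the error of the group classifier, $q$ is the mass of the rarest group, and $n$ is the sample size. Their proof separately controls the precision, the population loss, the sampling error, and the size of each predicted group. We replace these four estimates by one. After its denominator is cleared, the deviation of a group average becomes the sign of a sum, and a single exponential moment of that sum handles label errors and sampling noise together. The proof is self-contained and gives explicit constants for every $n$ and $q$. A few more lines cover randomized group predictions and labels that depend on the whole training set.
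\end{abstract}

\section{Introduction}
A classifier with low average loss may still fail on a small subpopulation. Group distributionally robust optimization (GDRO) guards against this by minimizing the largest per-group training loss \citep{sagawa}, but it needs to know the group of every training point. The \name{} procedure of \citet{barack} learns a group classifier from a few annotated points and runs GDRO on its predictions. Their main theorem (Theorem~1 there) states that the cost of using predicted groups is at most linear in the error rate of that classifier.

The existing proof passes through the distribution of the data conditioned on the \emph{predicted} group, and has two halves. The first compares this distribution with that of the true group: Bayes' rule converts recall into precision, and the two conditional losses are then expanded and compared term by term. The second compares it with the sample, using a quoted uniform convergence theorem and a further concentration bound for the random group sizes. Much of the work in both halves goes into controlling denominators.

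This suggests a question: \textbf{can the theorem be proved without estimating any denominator?} We show that it can, by comparing the training loss on a predicted group directly with the population loss on the true group.

\textbf{Contributions.}
\begin{itemize}
\item We prove the main theorem of \citet{barack} from one application of Markov's inequality and a union bound over a net. The whole proof is in Appendices~\ref{app:lemma}--\ref{app:main}. It uses no Bayes inversion, no distribution conditioned on predictions, no bound on group sizes, and no quoted concentration or uniform convergence theorem.
\item Changing one line gives their extension to randomized predictions, originally proved by a coupling.
\item The same calculation covers group classifiers trained on the group-unlabeled points, for which the independence used in the original proof is unavailable.
\end{itemize}

\section{Background}
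\subsection{Problem Setup}
\label{sec:setup}
Let $(x_i,y_i,z_i)\in\X\times\Y\times\G$, $1\le i\le n$, be IID from $P$, where $y_i$ is a class label and $z_i$ is one of finitely many groups. The group is observed on the first $m$ points, $\D_1$, and hidden on the others, $\D_2$. Put $q_g=P(z=g)$ and $q=\min_g q_g>0$.

We make the regularity assumptions of \citet[Section~4 and Appendices~A.1--A.3]{barack}. The loss $\ell(x,y;\theta)$ lies in $[0,B]$ and is $L$-Lipschitz in $\theta$. Optimization is over a compact set $\Theta\subseteq\{\theta\in\R^d:\|\theta\|_2\le R\}$ containing the optimal parameter. Write
\[
\cL_g(\theta)=\E[\ell(x,y;\theta)\mid z=g],\qquad
\Lrob(\theta)=\max_g\cL_g(\theta),\qquad
\Lrob^*=\min_{\theta\in\Theta}\Lrob(\theta).
\]

\subsection{Related Work}
\paragraph{Noisy groups.}
The closest work is \citet{barack}, to whom Theorem~\ref{thm:main} and Corollary~\ref{cor:random} are due; we know of no later proof of either. Population comparisons like the first half of their proof appear earlier in the fairness literature. \citet{wang} bound the total variation distance between a true and a noisy group of equal mass. \citet[Section~5]{prost} bound the effect of conditioning on a proxy in terms of its precision and recall. Adversarial changes to a fraction of the sample, as in our Theorem~\ref{thm:adaptive}, are studied for fairness constraints by \citet{celis} and \citet{konstantinov}.

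\paragraph{Convergence of conditional risks.}
\citet{tosh}, building on \citet{balsubramani}, prove uniform convergence of group-conditional risks at a rate set by the observed group sizes. One can shorten the original proof by quoting such a theorem together with the bound of \citet{prost}. Doing so keeps all four estimates and moves two of them into citations.

\paragraph{Classical tools.}
Our ingredients are standard. Turning a statement about a ratio into a linear one is the device behind the confidence intervals of \citet{fieller}. Exponential moments go back to Bernstein and to \citet{chernoff}, and \citet{catoni} uses them to locate an estimator through the sign of a sum. The net argument is the textbook one. What we add is the observation that exchanging predicted for true labels \emph{inside} the exponential moment makes the separate estimates unnecessary.

\section{Method}
\label{sec:method}
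We recall the procedure of \citet{barack} and then describe our approach to it.

\paragraph{Stage 1: Group prediction.}
Train a classifier $h:\X\times\Y\to\G$. Set $\hat z_i=z_i$ for $i\le m$ and $\hat z_i=h(x_i,y_i)$ for $i>m$. In their default version, \name-Base, $h$ is trained without $\D_2$. Accordingly, we take $(\D_1,h)$ to be independent of the last $n-m$ triples until Section~\ref{sec:dependent}. Error rates of $h$ are measured on a fresh draw from $P$.

\paragraph{Stage 2: Robust training.}
Let $S_g=\{i:\hat z_i=g\}$ and $\hat\cL_g(\theta)=|S_g|^{-1}\sum_{i\in S_g}\ell(x_i,y_i;\theta)$. Output any $\hat\theta\in\Theta$ minimizing $\max_g\hat\cL_g(\theta)$, where empty groups are omitted.

\paragraph{Clearing the denominator.}
For any numbers $u_i$,
\begin{equation}
\label{eq:sign}
\sum_{i\in S_g}(u_i-\ep)<0
\quad\Longleftrightarrow\quad
S_g\neq\emptyset\ \text{ and }\ \frac1{|S_g|}\sum_{i\in S_g}u_i<\ep .
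\end{equation}
We take $u_i$ to be the loss centered at its mean on the \emph{true} group. With correct labels, the sum then drifts down by at least $q\ep$ per training point. Wrong labels push it up by $O(r)$ per point, so the drift stays negative once $\ep$ exceeds a constant times $r/q$.

\section{Analysis}
\label{sec:analysis}
All proofs are in Appendix~\ref{app:proofs}. For $\delta\in(0,1)$, define
\[
t=d\log\Big(1+\frac{2LRn}{B}\Big)+\log\frac{2|\G|}{\delta},
\qquad
\ep(r)=\max\bigg\{\frac{8r}{q},\ \sqrt{\frac{32\,t}{qn}}\bigg\}.
\]
The notation $\tilde O$ hides logarithms and the constants $B,L,R,d$ of the model class.\footnote{\citet{barack} do not display the dependence on $d$. Some such dependence is unavoidable for empirical minimizers of bounded Lipschitz losses, even with a single group \citep{feldman}.}

\subsection{The Main Bound}
The only probabilistic estimate we need is the following.

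\begin{lemma}
\label{lem:sign}
Suppose $P(h(x,y)\ne z)\le r$. Fix a group $g$ and a function $u:\X\times\Y\to[-1,1]$ with $\E[u(x,y)\mid z=g]=0$. If $\ep\in(0,1]$ and $\ep\ge 8r/q$, then
\[
\Pr\Big[\sum_{i\in S_g}\big(u(x_i,y_i)-\ep\big)\ge0\Big]\le e^{-qn\ep^2/32}.
\]
\end{lemma}

A union bound then gives the guarantee for \name.

\begin{theorem}[Theorem 1 of \citealp{barack}, with explicit constants]
\label{thm:main}
Suppose $P(h(x,y)\neq z\mid z=g)\le r$ for every $g$, or merely that $P(h(x,y)\ne z)\le r$. Then with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\Lrob(\hat\theta)\ \le\ \Lrob^*+2B\,\ep(r)+\frac{4B}{n}
\ =\ \Lrob^*+\tilde O\Big(\frac rq+\frac1{\sqrt{qn}}\Big).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} requires no relation between $m$, $n$, and $q$. If $(x,y)$ does not determine the group, however, no classifier need have small error. For that case \citet{barack} sample the labels from estimated probabilities, and the same proof applies.

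\begin{corollary}[Theorem 3 of \citealp{barack}]
\label{cor:random}
Suppose Stage~1 outputs, in place of $h$, distributions $\hat P(\cdot\mid x,y)$ within total variation distance $r$ of $P(z=\cdot\mid x,y)$ for almost all $(x,y)$. For $i>m$, draw the $\hat z_i$ independently from $\hat P(\cdot\mid x_i,y_i)$. Then \eqref{eq:main} holds with probability at least $1-\delta$.
\end{corollary}

\subsection{Semi-Supervised Group Prediction}
\label{sec:dependent}
\citet{barack} also apply their theorem when $h$ is trained on $\D_2$. The points of $S_g$ are then no longer independent draws from the predicted group, as their proof takes them to be. A small population error alone is in fact insufficient here (Appendix~\ref{app:dependent}). A small error on the sample does suffice, however the labels were produced.

\begin{theorem}
\label{thm:adaptive}
Fix $r\ge0$. With probability at least $1-\delta$, the output of Stage~2 satisfies \eqref{eq:main} simultaneously for all $(\hat z_1,\dots,\hat z_n)\in\G^n$ that differ from $(z_1,\dots,z_n)$ in at most $rn$ places.
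\end{theorem}

The population form follows when the class of group classifiers has bounded capacity.

\begin{corollary}
\label{cor:ssl}
Let $h$ be chosen, using all the data, from a fixed class whose error sets $\{(x,y,z):h(x,y)\ne z\}$ have VC dimension $V<\infty$. If $P(h(x,y)\neq z)\le r$, then with probability at least $1-2\delta$,
\[
\Lrob(\hat\theta)\le\Lrob^*+\tilde O\bigg(\frac rq+\sqrt{\frac{1+V}{qn}}\bigg).
\]
\end{corollary}

\section{Conclusion}
The worst-group guarantee for \name{} takes the same two steps as the textbook bound for empirical risk minimization: an exponential moment and a union bound. Once denominators are cleared, wrong group labels add one term to the moment calculation, and the random sizes of the groups need no separate treatment.

\appendix
\section{Theoretical Proofs}
\label{app:proofs}

\subsection{Notation}
Dividing $\ell$ and $L$ by $B$, we assume $B=1$. We write $u_i=u(x_i,y_i)$ and $\lambda=\ep/8$.

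\subsection{Proof of Lemma~\ref{lem:sign}}
\label{app:lemma}
Let $F_i=\exp\big(\lambda\ind(\hat z_i=g)(u_i-\ep)\big)$. We have $e^s\le1+s+s^2$ for $|s|\le1$, and $\lambda(u_i-\ep)^2\le4\lambda=\ep/2$. Hence
\begin{align}
F_i&\le 1+\lambda\ind(\hat z_i=g)(u_i-\ep/2)\label{eq:linear}\\
&\le 1+\lambda\ind(z_i=g)(u_i-\ep/2)+2\lambda\ind(\hat z_i\ne z_i),\label{eq:swap}
\end{align}
where the second line uses $|u_i-\ep/2|\le2$. Since $u$ is centered on group $g$ and $r\le q\ep/8$, the mean of \eqref{eq:swap} is at most
\[
1-\lambda q_g\ep/2+2\lambda r\ \le\ 1-q\ep^2/32\ =:\ c .
\]
For $i>m$ this bound holds conditionally on $(\D_1,h)$, and these $F_i$ are conditionally independent. For $i\le m$ we have $\hat z_i=z_i$, so $F_i$ depends only on the $i$th triple. By Markov's inequality,
\[
\Pr\Big[\sum_{i\in S_g}(u_i-\ep)\ge0\Big]
\le\E\prod_{i\le n}F_i
\le c^{\,n-m}\prod_{i\le m}\E F_i
\le c^{\,n}\le e^{-qn\ep^2/32}.\tag*{$\square$}
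\]

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Averaging over groups gives $P(h(x,y)\ne z)\le r$. Let $\ep=\ep(r)$. We may assume $\ep\le1$, since the loss lies in $[0,1]$.

Let $N\subseteq\Theta$ be a maximal set with pairwise distances greater than $1/(Ln)$. The balls of radius $1/(2Ln)$ around its points are disjoint, so comparing volumes gives $|N|\le(1+2LRn)^d$.

Apply Lemma~\ref{lem:sign} to $u=\pm(\ell(\cdot,\cdot\,;\theta)-\cL_g(\theta))$ for every $\theta\in N$ and $g\in\G$. Except with probability $2|\G||N|e^{-t}\le\delta$, all these sums are negative. By \eqref{eq:sign}, every $S_g$ is then nonempty and $|\hat\cL_g-\cL_g|<\ep$ on $N$. Each point of $\Theta$ is within $1/(Ln)$ of $N$, and both functions are $L$-Lipschitz, so $|\hat\cL_g-\cL_g|\le\ep+2/n$ on $\Theta$. For a minimizer $\theta^*$ of $\Lrob$, it follows that
\[
\Lrob(\hat\theta)\le\max_g\hat\cL_g(\hat\theta)+\ep+\frac2n
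\le\max_g\hat\cL_g(\theta^*)+\ep+\frac2n
\le\Lrob^*+2\ep+\frac4n.\tag*{$\square$}
\]

\paragraph{Remarks.}
If Stage~1 achieves error at most $r$ only on an event $A$ determined by $h$, the same steps give $\E[\ind_A\prod_iF_i]\le c^n$, so \eqref{eq:main} fails with probability at most $\delta+\Pr[A^c]$. If $\D_1$ consists of independent draws from the same per-group distributions in other proportions, then $\E F_i\le1$ for $i\le m$, and the theorem holds with $n-m$ in place of $n$.

\subsection{Extension to Randomized Labels: Proof of Corollary~\ref{cor:random}}
For $i>m$, condition on $(\D_1,\hat P)$ and replace step \eqref{eq:swap} by
\[
\E\big[(\ind(\hat z_i=g)-\ind(z_i=g))(u_i-\ep/2)\big]
=\E\big[(\hat P(g\mid x_i,y_i)-P(g\mid x_i,y_i))(u_i-\ep/2)\big]\le2r .
\]
The conditional mean of $F_i$ is again at most $c$, and the rest of the proof is unchanged.\hfill$\square$

\subsection{Extension to Dependent Labels}
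\label{app:dependent}
\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Again assume $\ep=\ep(r)\le1$. For $g$ and $u$ as in Lemma~\ref{lem:sign}, let $T=\sum_{i:z_i=g}(u_i-\ep)$. Inequality \eqref{eq:linear}, applied with the true labels, gives $\E e^{\lambda T}\le e^{-qn\ep^2/16}$. Markov's inequality then gives $\Pr[T\ge-qn\ep/4]\le e^{-qn\ep^2/32}$. Changing at most $rn$ labels moves the sum by at most $2rn\le qn\ep/4$. Thus, outside this one event, $\sum_{i\in S_g}(u_i-\ep)<0$ for all the permitted labelings at once. The union bound and the remaining steps of Appendix~\ref{app:main} now apply as written.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ssl}]
Here, and only here, we quote a result from learning theory: the Vapnik--Chervonenkis relative deviation bound, combined with Sauer's lemma \citep[Section~3]{cortes}. Consider a class of sets of VC dimension $V$, under the usual measurability assumption. Let $P_n$ be the empirical measure of $n$ IID points and $a=V\log(2n+1)+\log(4/\delta)$. With probability at least $1-\delta$, every set $E$ in the class satisfies
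\[
P_n(E)-P(E)\le2\sqrt{P_n(E)\,a/n}.
\]
The right side is at most $P_n(E)/2+2a/n$. Taking $E$ to be the error set of $h$ shows that at most $r'n$ labels are wrong, where $r'=2r+4a/n$. Apply Theorem~\ref{thm:adaptive} with $r'$. The additional term $O(a/(qn))$ may be replaced by $O(\sqrt{a/(qn)})$, because the excess risk is at most $1$ and $\min\{1,s\}\le\sqrt s$.
\end{proof}

\paragraph{Some restriction on Stage 1 is necessary.}
Let $y=z\in\{0,1\}$ with $P(y=1)=1/4$, and let $x$ be uniform on $[0,1]$ and independent of $y$. Take $\ell=(\theta-y)^2$ on $\Theta=[0,1]$, so that $\Lrob^*=1/4$. Define $h(x,y)=i\bmod2$ if $x=x_i$ for some $i>m$, and $h(x,y)=y$ otherwise. This classifier has population error zero on both groups. But for fixed $m$ and $n\to\infty$, both $\hat\cL_0$ and $\hat\cL_1$ almost surely converge uniformly to $(\theta-1/4)^2+3/16$. Hence $\hat\theta\to1/4$ and $\Lrob(\hat\theta)\to9/16>\Lrob^*$.

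\end{document}
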